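\documentclass[a4paper]{article}

\usepackage{amsfonts,amsmath}
\usepackage{latexsym,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\cov}{{\rm Cov}\,}
\newcommand{\diam}{{\rm diam}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Variance asymptotics for the intrinsic volumes\\ of inscribed random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K_n$ be the convex hull of $n$ independent uniform random points in a convex body
$K\subset\R^d$. If a ball rolls freely in $K$, in particular if $\partial K$ is $C^2$, we
prove that $n^{(d+3)/(d+1)}$ times the covariance matrix of the intrinsic volumes
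$V_1(K_n),\ldots,V_d(K_n)$ converges to a positive definite matrix, and we express its entries
as curvature integrals. The Gaussian curvature is allowed to vanish. The limit formula for the
variance of $V_s(K_n)$ remains valid whenever a certain negative power of the rolling radius is
integrable over $\partial K$, and for every $s<d$ the exponent in this condition is best
possible. The main tools are a formula for the effect of one new point on $V_s$, and an almost
orthogonality inequality for caps which comes from Plancherel's theorem.
\end{abstract}

\section{Notation}
The dimension $d\ge2$ is fixed. We write $o$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for
the origin, scalar product and norm of a Euclidean space. The unit ball of $\R^j$ is $B^j$, its
volume is $\kappa_j$, and its boundary is $S^{j-1}$. Lebesgue and Hausdorff measure in dimension
$j$ are $\lambda_j$ and $\HH^j$. The convex hull of $T$ is $[T]$, while $[j]=\{1,\ldots,j\}$ for
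an integer $j$. If $A$ is a linear map and $L$ is a subspace, then $J(A,L)$ is the factor by
which $A$ multiplies $(\dim L)$-dimensional volume in $L$. It is $1$ if $L=\{o\}$.

A {\em convex body} $K$ is a compact convex set with interior points. Its support function is
$h_K$, and its {\em intrinsic volumes} are defined by
$\lambda_d(K+tB^d)=\sum_{s=0}^d t^{d-s}\kappa_{d-s}V_s(K)$, $t\ge0$. Our reference for convex
geometry is Schneider \cite{Sch}. Integrals over $\partial K$ are taken with respect to
$\HH^{d-1}$.

A point $y\in\partial K$ is {\em normal} if $\partial K$ has a second order Taylor expansion at
$y$. By Alexandrov's theorem almost every boundary point is normal. At a normal point there are
a unique outer unit normal $u_y$ and principal curvatures $k_1(y),\ldots,k_{d-1}(y)$. For
$I\subset[d-1]$ we put
$$k_I=\prod_{i\in I}k_i,\qquad \sigma_j=\binom{d-1}{j}^{-1}\sum_{|I|=j}k_I,$$
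so that $\sigma_0=1$ and $\sigma_{d-1}$ is the Gaussian curvature. The {\em rolling radius}
$r(y)\ge0$ of $y\in\partial K$ is the largest radius of a ball that contains $y$ and lies in
$K$. We say that $K$ {\em has a rolling ball} if $\inf r>0$. This is the case whenever
$\partial K$ is $C^2$. The boundary is $C^k_+$ if it is $C^k$ and $\sigma_{d-1}>0$ everywhere.

The letter $c$ denotes positive constants whose value may change from place to place. We write
$f\ll g$ for $f\le cg$, and $f\approx g$ for $f\ll g\ll f$. Unless we say otherwise, the
constants depend only on $d$ and $K$. The number $n$ of random points is always large, and
$$\delta=n^{-\frac2{d+1}}.$$

\section{History and results}
Let $x_1,x_2,\ldots$ be independent random points, uniformly distributed in a convex body
$K\subset\R^d$, and let $K_n=[x_1,\ldots,x_n]$. For $s\in[d]$ and smooth $K$, the mean of
$V_s(K_n)$ satisfies
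\begin{equation}\label{mean}
\lim_{n\to\infty}n^{\frac2{d+1}}\bigl(V_s(K)-\E V_s(K_n)\bigr)
=c_{d,s}\lambda_d(K)^{\frac2{d+1}}\int_{\partial K}\sigma_{d-1}^{\frac1{d+1}}\sigma_{d-s}\,dy .
\end{equation}
B\'ar\'any \cite{Bar92} proved this for $C^3_+$ boundaries, Reitzner \cite{Rei04} for $C^2_+$
boundaries, and B\"or\"oczky, Hoffmann and Hug \cite{BHH} for bodies with a rolling ball. For
$s=d$ it holds for all convex bodies, by a theorem of Sch\"utt \cite{Schu}.

As for the variance, B\'ar\'any, Fodor and V\'{\i}gh \cite{BFV} showed that
\begin{equation}\label{order}
\var V_s(K_n)\approx n^{-\frac{d+3}{d+1}},\qquad s\in[d],
\end{equation}
if $\partial K$ is $C^2_+$, and they deduced a strong law of large numbers. The case $s=d$ is
due to Reitzner \cite{Rei03,Rei05}. The case $s=1$ is due to B\"or\"oczky, Fodor, Reitzner and
V\'{\i}gh \cite{BFRV}, who needed only a rolling ball. Central limit theorems for $V_s(K_n)$ in
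$C^2_+$ bodies were obtained by Th\"ale, Turchi and Wespi \cite{TTW} and by Lachi\`eze-Rey,
Schulte and Yukich \cite{LSY}.

Convergence of the normalized variance is a finer question. Building on Schreiber and Yukich
\cite{SY}, Calka, Schreiber and Yukich \cite{CSY} proved it for the intrinsic volumes of Poisson
polytopes in the ball. Calka and Yukich \cite{CY} proved it for the face numbers and the volume
in $C^3_+$ bodies. Their reduction to the ball uses affine invariance, which $V_s$ does not have
when $s<d$. Grygierek \cite{Gry} proved a multivariate normal approximation for Poisson polytopes
in $C^2_+$ bodies. He posed as open problems the limits of the variances and covariances, and
the rank of the limiting matrix. Schulte and Trapp \cite{ST} proved nondegeneracy for the pair
formed by volume and surface area in the ball.

We determine these limits and this rank for the intrinsic volumes. Our first theorem replaces
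(\ref{order}) by an asymptotic formula, under a weaker hypothesis.

\begin{theorem}\label{rolling}
There are real constants $c_{d,s,j}$ such that, for every convex body $K\subset\R^d$ with a
rolling ball and every $s\in[d]$,
\begin{multline*}
\lim_{n\to\infty}n^{\frac{d+3}{d+1}}\var V_s(K_n)\\
=\lambda_d(K)^{\frac{d+3}{d+1}}\sum_{j=0}^{\min\{s-1,d-s\}}c_{d,s,j}
\int_{\partial K}\sigma_{d-1}^{\frac1{d+1}}\,\sigma_{d-s-j}\,\sigma_{d-s+j}\,dy .
\end{multline*}
The limit is positive and finite.
\end{theorem}

This is a special case of our main result. In (\ref{gamma}) below we define numbers
$\gamma_{IJ}\ge0$, for $I,J\subset[d-1]$, by means of a Poisson process in a paraboloid. They
depend only on $d$, $|I|$, $|J|$ and $|I\cap J|$. We do not evaluate them in closed form, but we
show that the matrix $(\gamma_{IJ})$ is positive definite. For $i,j\in[d]$ let
$$Q_{i,j}=\sum_{|I|=d-i}\ \sum_{|J|=d-j}\gamma_{IJ}k_Ik_J,\qquad
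\Gamma_{i,j}(K)=\lambda_d(K)^{\frac{d+3}{d+1}}\int_{\partial K}\sigma_{d-1}^{\frac1{d+1}}Q_{i,j}\,dy .$$
In place of a rolling ball we use the condition
\begin{equation}\label{cond}
\int_{\partial K}r(y)^{-\alpha_s}\,dy<\infty,\qquad
\alpha_s=2(d-s)+\min\left\{\frac{d-1}{d+1},\frac{2(d-s)}d\right\}.
\end{equation}
We read $r^0$ as $1$, so the condition is empty for $s=d$.

\begin{theorem}\label{main}
Let $K\subset\R^d$ be a convex body and let $s\in[d]$.
\begin{itemize}
\item[(i)] Without any further assumption,
$$\liminf_{n\to\infty}n^{\frac{d+3}{d+1}}\var V_s(K_n)\ge\Gamma_{s,s}(K),$$
where the right-hand side may be infinite.
\item[(ii)] If (\ref{cond}) holds, then for all $i,j\in\{s,\ldots,d\}$,
$$\lim_{n\to\infty}n^{\frac{d+3}{d+1}}\cov\bigl(V_i(K_n),V_j(K_n)\bigr)=\Gamma_{i,j}(K)<\infty .$$
The matrix $(\Gamma_{i,j}(K))_{i,j=s}^d$ is positive definite, unless $\sigma_{d-1}=0$ almost
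everywhere, in which case it is zero. It is positive definite if $K$ has a rolling ball.
\end{itemize}
\end{theorem}

The exponent $\alpha_s$ cannot be lowered.

\begin{theorem}\label{sharp}
Let $1\le s\le d-1$ and $0<\beta<\alpha_s$. There is a convex body $K\subset\R^d$, whose boundary
is $C^2$ except at one point, such that $\int_{\partial K}r(y)^{-\beta}dy<\infty$ and
$n^{\frac{d+3}{d+1}}\var V_s(K_n)\to\infty$.
\end{theorem}

The strong law of \cite{BFV} extends to the bodies of Theorem~\ref{main}(ii).

\begin{theorem}\label{strong}
If a convex body $K$ satisfies (\ref{cond}) for some $s\in[d]$, then (\ref{mean}) holds for this
$s$, and $n^{\frac2{d+1}}(V_s(K)-V_s(K_n))$ tends to the right-hand side of (\ref{mean}) with
probability $1$.
\end{theorem}

In view of (\ref{mean}) one might expect $Q_{s,s}$ to be a multiple of $\sigma_{d-s}^2$. This is
true for the mean width and the volume. It is false for the surface area when $d\ge3$, since
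$Q_{d-1,d-1}$ is a positive definite quadratic form in $k_1,\ldots,k_{d-1}$. At the end of
Section~7 we transfer Theorem~\ref{main}(ii) to Poisson polytopes, the setting of \cite{Gry}.

Several ingredients of the proof are borrowed. The parabolic scaling comes from
\cite{SY,CSY,CY}. The use of the rolling radius as an integrable majorant goes back to Sch\"utt
and Werner \cite{SW} and Sch\"utt \cite{Schu}. The selection of caps in Section~5 is modelled on
the economic cap covering of B\'ar\'any and Larman \cite{BL}. Two further difficulties have to be
met. The lack of affine invariance is handled by rescaling the increment of $V_s$ face by face
(Lemmas~\ref{increment} and \ref{local}). Where the curvature degenerates, one point may lie in
very many essentially different caps of volume $1/n$, and this is handled by
Lemmas~\ref{orth} and \ref{square}.

\section{Tools}
The theorems are unaffected by translating and dilating $K$. Except in Section~6 we assume that
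$\lambda_d(K)=1$ and $r_0B^d\subset K$ with $r_0>0$. A point $x\in K\setminus\{o\}$ is written as
$x=(1-\tau(x))\hat x$ with $\hat x\in\partial K$. In the coordinates $x=(1-\tau)y$ we have
\begin{equation}\label{polar}
dx=(1-\tau)^{d-1}\langle y,u_y\rangle\,d\tau\,dy,\qquad r_0\le\langle y,u_y\rangle\le\diam K .
\end{equation}

The {\em cap} with normal $u\in S^{d-1}$ and height $g\in(0,\diam K]$ is
$$C=\{x\in K:\xi(x)\le1\},\qquad\text{where}\quad \xi(x)=\frac{h_K(u)-\langle x,u\rangle}{g}.$$
We call $\xi$ the function of $C$, and we put $C^t=\{x\in K:\xi(x)\le t\}$. Take $x_0\in K$ with
$\xi(x_0)=0$. By convexity,
\begin{equation}\label{dilate}
C^t\subset x_0+t(C-x_0)\quad(t\ge1),\qquad x_0+\frac g{\diam K}(K-x_0)\subset C .
\end{equation}
Since $h_K(u)-\langle x,u\rangle\ge\tau(x)h_K(u)$, we also have
\begin{equation}\label{height}
g\ge r_0\tau(x)\qquad\text{for } x\in C .
\end{equation}

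Let $v(x)$ be the least volume cut from $K$ by a closed half-space containing $x$. By John's
theorem there are a point $z_0$ and an ellipsoid $E$ centred at $o$ such that
$z_0+E\subset C\subset z_0+dE$. Put $M(C)=z_0+\frac12E$. If $z\in M(C)$, then
$z+\frac12E\subset C$. Hence
\begin{equation}\label{core}
\lambda_d(M(C))\gg\lambda_d(C),\qquad v(z)\gg\lambda_d(C)\quad\text{for }z\in M(C).
\end{equation}

B\'ar\'any and Larman \cite{BL} showed that $m=\lambda_d(K\cap(2z-K))$ satisfies $m\approx v(z)$,
and that $\PP(z\notin K_n)\le2\sum_{i=0}^{d-1}\binom ni(m/2)^i(1-m/2)^{n-i}$. We use this in the
form
\begin{equation}\label{miss}
\PP(z\notin K_n)\ll e^{-cnv(z)},\qquad z\in K .
\end{equation}
As $\frac12K$ lies in the convex hull of finitely many interior points of $K$, it follows that
\begin{equation}\label{half}
\PP(\tfrac12K\not\subset K_n)\ll e^{-cn}.
\end{equation}

Our first lemma describes the increment
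$$\ph_s(x,P)=V_s([P\cup\{x\}])-V_s(P)$$
for a $d$-dimensional polytope $P$. Let $N(P,F)$ be the normal cone of $P$ at a face $F$. For Borel
sets $\omega\subset S^{d-1}$ define
$$\nu_s(P,\omega)=\frac1{s\kappa_{d-s}}\sum_{\dim F=s-1}\lambda_{s-1}(F)\,\HH^{d-s}(N(P,F)\cap\omega).$$

\begin{lemma}\label{increment}
For $s\in[d]$ and $x\in\R^d$,
\begin{equation}\label{inc}
\ph_s(x,P)=\int_{S^{d-1}}\bigl(\langle x,u\rangle-h_P(u)\bigr)_+\,\nu_s(P,du).
\end{equation}
If a compact set $W$ contains every face of $P$ that has an outer normal in the closed set
$\omega\subset S^{d-1}$, then for all $r\ge0$ and $g>0$,
\begin{equation}\label{parallel}
g\,r^{d-s}\,\nu_s(P,\omega)\ll\lambda_d(W+r\omega+gB^d).
\end{equation}
\end{lemma}

\begin{proof}
Let $P'=[P\cup\{x\}]$ and $b=\binom ds/(d\kappa_{d-s})$. Write $V_s$ as a mixed volume, and
replace $P$ by $P'$ in one argument at a time. In terms of mixed area measures
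\cite[Section 5.1]{Sch} this gives
$$\ph_s(x,P)=b\sum_{j=0}^{s-1}\int(h_{P'}-h_P)\,dS\bigl(P'[j],P[s-1-j],B^d[d-s];\cdot\bigr).$$
On the open set where $h_{P'}>h_P$, all support sets of $P'$ equal $\{x\}$. Mixed area measures
are determined locally by support sets, so on this set $P'$ may be replaced by a point. Thus the
terms with $j\ge1$ vanish. The measure in the remaining term is $bS_{s-1}(P,\cdot)=\nu_s(P,\cdot)$,
see \cite[Section 4.2]{Sch}. This proves (\ref{inc}).

For an $(s-1)$-face $F$, consider the points $p+tu$ with $p$ in the relative interior of $F$,
$u\in N(P,F)\cap\omega$ and $r\le t\le r+g$. They form a set of volume
$\lambda_{s-1}(F)\HH^{d-s}(N(P,F)\cap\omega)\int_r^{r+g}t^{d-s}dt$. These sets are disjoint,
since $p$ is the point of $P$ nearest to $p+tu$. They all lie in $W+r\omega+gB^d$, and
(\ref{parallel}) follows.
\end{proof}

We identify an affine function $\zeta$ on $\R^d$ with the vector of $\R^{d+1}$ for which
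$\zeta(x)=\langle\zeta,(x,1)\rangle$. To a cap $C$ with function $\xi$ we attach the set
$$O(C)=\bigl\{\zeta\in\R^{d+1}:\ \tfrac12(\xi+1)\le\zeta\le\tfrac32(\xi+1)\text{ on }K\bigr\}.$$
Let $Z(C)=\{\zeta:|\zeta|\le1\text{ on }C\}$. If $\zeta\in Z(C)$, then $|\zeta|\le2(\xi+1)$ on $K$
by (\ref{dilate}). Therefore $\frac14Z(C)\subset O(C)-(\xi+1)\subset Z(C)$. The product
$\lambda_d(C)\lambda_{d+1}(Z(C))$ is an affine invariant of the convex body $C$, so John's theorem
gives
\begin{equation}\label{dual}
\lambda_{d+1}(O(C))\approx\lambda_{d+1}(Z(C))\approx\lambda_d(C)^{-1}.
\end{equation}
The sets $O(C)$ are Macbeath regions in the cone of affine functions that are nonnegative on $K$.
A similar reciprocity between caps and polar caps is used in polytopal approximation, see
\cite{AAFM}. The next lemma is a relative of the classical $L^2$ boundedness of the Laplace
transform.

\begin{lemma}\label{orth}
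Let $C_1,\ldots,C_m$ be caps for which the sets $O(C_i)$ are pairwise disjoint, and let
$a_1,\ldots,a_m\ge0$. Then
$$\int_K\Bigl(\sum_ia_i\I(x\in C_i^5)\Bigr)^2dx\ll\sum_ia_i^2\lambda_d(C_i).$$
\end{lemma}

\begin{proof}
Define $b$ on $\R^{d+1}$ to be $a_i/\lambda_{d+1}(O(C_i))$ on $O(C_i)$, and zero off these sets. By
(\ref{dual}), $\|b\|_2^2\ll\sum a_i^2\lambda_d(C_i)$.

Choose a smooth compactly supported function $\psi$ on $\R$ with $\psi\ge0$ on $[0,\infty)$,
$\psi=1$ on $[0,9]$, and $\int t^j\psi(t)\,dt=0$ for $j=0,\ldots,d$. The moment conditions can be
met by changing $\psi$ on the negative half-line only. Write
$\psi(t)=\int\hat\psi(\mu)e^{\mathrm{i}\mu t}d\mu$. The function $\hat\psi$ decreases rapidly, and
it is $O(|\mu|^{d+1})$ at zero. For $X\in\R^{d+1}$ let
$\check b(X)=\int e^{\mathrm{i}\langle X,\zeta\rangle}b(\zeta)\,d\zeta$ and
$$\Psi(X)=\int\psi(\langle X,\zeta\rangle)b(\zeta)\,d\zeta=\int\hat\psi(\mu)\check b(\mu X)\,d\mu .$$
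Minkowski's inequality and Plancherel's theorem yield
$$\|\Psi\|_2\le\|b\|_2\int|\hat\psi(\mu)|\,(2\pi/|\mu|)^{\frac{d+1}2}d\mu\ll\|b\|_2 .$$

Now let $X=t(x,1)$ with $x\in K$ and $0<t\le1$. For $\zeta\in O(C_i)$ the number
$\langle X,\zeta\rangle=t\zeta(x)$ is nonnegative, and it is at most $9$ if $x\in C_i^5$. So
$\Psi(X)\ge\sum a_i\I(x\in C_i^5)$. Square this and integrate over all such $X$, using
$dX=t^d\,dt\,dx$.
\end{proof}

Finally we need three estimates for the thickness of the layer missed by $K_n$. Fix $c_0>0$, on
which the constants in the lemma may depend, and put
$$D_n(y)=\frac1\delta\int_0^{1/2}e^{-c_0nv((1-\tau)y)}\,d\tau,\qquad y\in\partial K .$$
Parts (a) and (b) below are of the kind used in \cite{SW,Schu}.

\begin{lemma}\label{layer}
\begin{itemize}
\item[(a)] $D_n(y)\ll r(y)^{-\frac{d-1}{d+1}}$.
\item[(b)] $D_n(y)\to0$ if $y$ is normal and $\sigma_{d-1}(y)=0$.
\item[(c)] $\int_{\partial K}D_n(y)^{d+1}dy\ll1$.
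\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $B\subset K$ be a ball of radius $r(y)$ containing $y$. Then $(1-\tau)B+\tau r_0B^d$ is a
ball in $K$ of radius at least $r(y)/2$, and $(1-\tau)y$ has distance at least $\tau r_0$ from its
complement. Hence
\begin{equation}\label{vlow}
v((1-\tau)y)\gg r(y)^{\frac{d-1}2}\tau^{\frac{d+1}2},
\end{equation}
and (a) follows by integration.

(b) For each $\eps>0$, the body $K$ contains a small ellipsoid that touches $\partial K$ at $y$ and
has principal curvatures $k_i(y)+\eps$ there. The caps of this ellipsoid show that
$$\liminf_{\tau\to0}\tau^{-\frac{d+1}2}v((1-\tau)y)\gg\prod_i(k_i(y)+\eps)^{-1/2}.$$
As $\eps$ is arbitrary, the left-hand side is infinite. Substitute $\tau=\delta t$ in $D_n(y)$. Since
$r(y)>0$, the bound (\ref{vlow}) allows us to apply dominated convergence.

(c) Fix $t>0$. For $z\in K$ let $\Theta(z)$ be the set of $u\in S^{d-1}$ for which
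$\{x\in K:\langle x-z,u\rangle\ge0\}$ has volume at most $5^dt$. For fixed $u$, the points $z$ with
$u\in\Theta(z)$ form a cap of volume at most $5^dt$. Thus $\int_K\HH^{d-1}(\Theta(z))\,dz\ll t$.

Suppose that $z$ is an interior point with $v(z)\le t$. Take a cap $C\ni z$ of volume at most $t$,
and let $g$ be its height. If $\zeta\in O(C)$, then $\zeta(z)\le3$, so
$K\cap\{\zeta\le\zeta(z)\}\subset C^5$. Hence $-\nabla\zeta$, if nonzero, has its direction in
$\Theta(z)$. Moreover $0\le\zeta\ll1/g$ on $K$, which gives $\|\nabla\zeta\|\ll1/g$, and
$0\le\min_K\zeta\le3/2$. By (\ref{dual}), Fubini's theorem and (\ref{height}),
$$t^{-1}\ll\lambda_{d+1}(O(C))\ll g^{-d}\HH^{d-1}(\Theta(z))\ll\tau(z)^{-d}\HH^{d-1}(\Theta(z)).$$
It follows that $\int_K\I(v(z)\le t)\,\tau(z)^d\,dz\ll t^2$.

Let $\ell_t(y)$ be the measure of $\{\tau\in[0,\frac12]:v((1-\tau)y)\le t\}$. The integral of $\tau^d$
over this set is at least $\ell_t(y)^{d+1}/(d+1)$. So, by (\ref{polar}), the norm of $\ell_t$ in
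$L^{d+1}(\partial K)$ is $\ll t^{2/(d+1)}$. Since
$D_n=\delta^{-1}\int_0^\infty e^{-t}\ell_{t/(c_0n)}\,dt$, Minkowski's inequality proves (c).
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{main}}
We write the covariance, up to a small error, as the integral of a nonnegative function over
$\partial K$. We then find the limit of this function at the points of positive curvature.

For $l\in[n]$ let $P_l$ be the convex hull of $x_1,\ldots,x_n$ with $x_l$ left out, and let
$\psi_{s,l}(x)=\E(\ph_s(x,P_l)\mid x_1,\ldots,x_{l-1})$. Since
$V_s(K_n)=V_s(P_l)+\ph_s(x_l,P_l)$, the $l$th difference of the Doob martingale of $V_s(K_n)$ is
$\psi_{s,l}(x_l)-\int_K\psi_{s,l}$. Orthogonality of martingale differences gives
\begin{equation}\label{doob}
\cov\bigl(V_i(K_n),V_j(K_n)\bigr)=A_n^{i,j}-R_n^{i,j},
\end{equation}
where
$$A_n^{i,j}=\sum_{l=1}^n\E\int_K\psi_{i,l}\psi_{j,l},\qquad
R_n^{i,j}=\sum_{l=1}^n\E\Bigl(\int_K\psi_{i,l}\int_K\psi_{j,l}\Bigr).$$
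Fix $\eps\in(0,1)$ and split $K$ into $(1-\eps)K$ and a remainder of volume at most $d\eps$. The
Cauchy--Schwarz inequality, the bound $\ph_s\le V_s(K)$ and (\ref{miss}) show that
\begin{equation}\label{error}
R_n^{s,s}\le2d\eps A_n^{s,s}+O(ne^{-c(\eps)n}),\qquad 0\le R_n^{i,j}\le(R_n^{i,i}R_n^{j,j})^{1/2},
\end{equation}
with $c(\eps)>0$.

Let $P=K_{n-1}$. For $\theta\in[0,1)$ let $P^\theta$ be obtained from $P$ by keeping the first
$\lfloor\theta n\rfloor$ points and resampling the others independently. With $x=(1-\tau)y$, define
$$H_n^{i,j}(y)=\frac{\langle y,u_y\rangle}\delta\int_0^1\!\!\int_0^1(1-\tau)^{d-1}\,
n^2\,\E\bigl(\ph_i(x,P)\ph_j(x,P^\theta)\bigr)\,d\tau\,d\theta .$$
The expectation here equals $\E(\psi_{i,l}(x)\psi_{j,l}(x))$ with $l=\lfloor\theta n\rfloor+1$. Thus,
by (\ref{polar}),
\begin{equation}\label{AH}
n^{\frac{d+3}{d+1}}A_n^{i,j}=\int_{\partial K}H_n^{i,j}(y)\,dy .
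\end{equation}

For $\rho\ge1$ let $G_\rho$ be the set of those $y\in\partial K$ that have $r(y)\ge1/\rho$ and lie on
the boundary of a ball of radius $\rho$ containing $K$. These sets are compact and increase with
$\rho$. A normal point belongs to some $G_\rho$ if and only if $\sigma_{d-1}(y)>0$.

Let $C_u=\{x\in K:\langle x,u\rangle\ge h_P(u)\}$. This is a cap of height $g(u)=h_K(u)-h_P(u)$, and
its interior misses $P$. For $x\in K$ the integrand in (\ref{inc}) is at most $g(u)\I(x\in C_u)$. We
decompose
$$\ph_s(x,P)=\ph'_s(x)+\ph''_s(x),$$
where $\ph'_s$ is the part of the integral (\ref{inc}) over the directions $u$ with
$C_u\cap G_\rho\ne\emptyset$.

\begin{lemma}\label{moment}
With constants that may depend on $\rho$, and with $\dist(x,\emptyset)=\infty$,
\begin{equation}\label{mom1}
\E(n\ph'_s(x))^4\ll\exp\Bigl(-cn\bigl(\tau(x)+\dist(x,G_\rho)^2\bigr)^{\frac{d+1}2}\Bigr)
\end{equation}
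for $x\in K\setminus\{o\}$. If $\hat x\in G_\rho$, then
\begin{equation}\label{mom2}
\E(n\ph_s(x,P))^4\ll\exp\bigl(-c(\tau(x)/\delta)^{\frac{d+1}2}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $y\in G_\rho$, $u\in S^{d-1}$ and $z\in K$, the inner and the outer ball at $y$ give
$$\|u-u_y\|^2\le2\rho\,(h_K(u)-\langle y,u\rangle),\qquad \|z-y\|^2\le2\rho\,\langle y-z,u_y\rangle .$$
Let $y,y'\in G_\rho$. Adding the first inequality for the pairs $(y,u_{y'})$ and $(y',u_y)$, we get
$\|u_y-u_{y'}\|\le\rho\|y-y'\|$. If a cap $C$ with normal $u$ and height $g$ contains $y$, then
$\|u-u_y\|\ll\sqrt g$. For $z\in C$ we then have $\|z-y\|^2\ll g+\sqrt g\,\|z-y\|$, so
$\diam C\ll\sqrt g$. Also $\lambda_d(C)\gg g^{(d+1)/2}$, because $C^2$ contains a cap of height
$\gg g$ of the inner ball.

Fix $x$ and $0<\ell\le\diam K$. Consider all caps of height at most $\ell$ that contain $x$ and meet
$G_\rho$. By the above and (\ref{height}), there are none unless
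\begin{equation}\label{ellmin}
\ell\gg\tau(x)+\dist(x,G_\rho)^2 .
\end{equation}
They lie within distance $c\sqrt\ell$ of $x$, and so their normals are within $c\sqrt\ell$ of each
other. If $u_0$ is one of these normals, all the caps therefore lie in the nonrandom set
$$W=\{z:\|z-x\|\le c\sqrt\ell,\ |\langle z-x,u_0\rangle|\le c\ell\},$$
whose volume is $\ll\ell^{(d+1)/2}$. For $c$ large enough, the set of their normals and the ball
$\ell B^d$ also lie in translates of $W$.

Let $g^*$ be the largest height of a cap $C_u$ that contains $x$ and meets $G_\rho$. If there is no
such cap, then $\ph_s'(x)=0$. Suppose that $\ell/2<g^*\le\ell$. Then (\ref{parallel}), with $r=1$ and
$g=\ell$, gives $\ph'_s(x)\ll\ell^{(d+1)/2}$. Furthermore, by (\ref{core}), the points
$z\in(W\cap K)\setminus P$ with $v(z)\ge c\ell^{(d+1)/2}$ fill a volume $\gg\ell^{(d+1)/2}$. By
(\ref{miss}) and Markov's inequality, this has probability $\ll\exp(-cn\ell^{(d+1)/2})$. Hence
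$$\E(n\ph'_s(x))^4\ll\sum_\ell\bigl(n\ell^{\frac{d+1}2}\bigr)^4\exp\bigl(-cn\ell^{\frac{d+1}2}\bigr),$$
where $\ell$ runs over the numbers $2^{-j}\diam K$, $j\ge0$, that satisfy (\ref{ellmin}). This proves
(\ref{mom1}).

If $\frac12K\subset P$, then $h_P>0$, and $x\in C_u$ implies $\hat x\in C_u$. In that case
$\ph_s(x,P)=\ph'_s(x)$ whenever $\hat x\in G_\rho$. By (\ref{half}), the complementary event
contributes $O(n^4e^{-cn})$ to the fourth moment. As $\tau(x)\le1$, we obtain (\ref{mom2}).
\end{proof}

We now describe the limit. Let $\eta$ be a Poisson process of intensity $1$ in the paraboloid
$\Omega=\{(p,t)\in\R^{d-1}\times\R:t\ge\|p\|^2/2\}$, and let
$$f(q)=\max_{(p,t)\in\eta}\bigl(\langle p,q\rangle-t\bigr),\qquad q\in\R^{d-1}.$$
Almost surely, only finitely many points of $\eta$ are maximizers for $q$ in any bounded set, and
$f(q)\to\infty$ as $\|q\|\to\infty$. A {\em face} $F$ of $\eta$ is the convex hull of the maximizers
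for some $q$. Let $\bar F$ be its projection to $\R^{d-1}$, and let $L_F$ be the subspace of all
vectors of $\R^{d-1}$ perpendicular to $\bar F$. The set $F^*$ of those $q$ for which all vertices
of $F$ are maximizers is parallel to $L_F$. If $\dim F=s-1$, then $\dim L_F=d-s$.

Let $\pi_I$ be the projection of $\R^{d-1}$ onto the coordinates in $I$. For $|I|=d-s$ and $a>0$ put
$$\Delta_I(a,\eta)=\frac1{s\kappa_{d-s}}\sum_{\dim F=s-1}\lambda_{s-1}(\bar F)\,J(\pi_I,L_F)^2
\int_{F^*}(-a-f(q))_+\,\lambda_{d-s}(dq).$$
Only finitely many terms are nonzero. Give the points of $\eta$ independent uniform marks in
$[0,1]$. Let $\eta^\theta$ consist of the points with mark at most $\theta$, together with an
independent Poisson process of intensity $1-\theta$ in $\Omega$. We define
\begin{equation}\label{gamma}
\gamma_{IJ}=\int_0^1\!\!\int_0^\infty\E\bigl(\Delta_I(a,\eta)\Delta_J(a,\eta^\theta)\bigr)\,da\,d\theta .
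\end{equation}
The model is invariant under permutations of the coordinates of $\R^{d-1}$, so $\gamma_{IJ}$ depends
only on $d$, $|I|$, $|J|$ and $|I\cap J|$.

We shall use two facts from linear algebra. For a positive diagonal matrix
$B={\rm diag}(b_1,\ldots,b_{d-1})$ and a subspace $L$, with $b_I=\prod_{i\in I}b_i$,
\begin{equation}\label{linalg}
J(B,L^\perp)=\det B\cdot J(B^{-1},L),\qquad J(B,L)^2=\sum_{|I|=\dim L}b_I^2\,J(\pi_I,L)^2 .
\end{equation}
The first is Jacobi's identity for complementary minors, and the second is the Cauchy--Binet
formula.

\begin{lemma}\label{local}
The numbers $\gamma_{IJ}$ are finite. The functions $H_n^{i,j}$ are bounded on each $G_\rho$,
uniformly in $n$. If $y$ is normal and $\sigma_{d-1}(y)>0$, then
$$\lim_{n\to\infty}H_n^{i,j}(y)=\sigma_{d-1}(y)^{\frac1{d+1}}Q_{i,j}(y).$$
\end{lemma}

\begin{proof}
The bound on $G_\rho$ follows from (\ref{mom2}). Fix $y$ as in the statement, and write $u=u_y$ and
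$\sigma=\sigma_{d-1}(y)$. Identify $u^\perp$ with $\R^{d-1}$ by means of principal directions. Let
$$B={\rm diag}\bigl(\sqrt{k_1},\ldots,\sqrt{k_{d-1}}\bigr),\quad \eps^2=\delta\sigma^{\frac1{d+1}},\quad
T(p,t)=y+\eps B^{-1}p-\eps^2tu .$$
The affine map $T$ multiplies volumes by $\eps^{d+1}\sigma^{-1/2}=1/n$. By the Taylor expansion at
$y$, the indicator of $T^{-1}K$ tends to that of $\Omega$ almost everywhere. The outer ball at $y$
shows that $T^{-1}K\subset\{t\ge c\|p\|^2\}$, with $c$ depending on $y$ but not on $n$.

Fix $\theta$ and $a>0$. Let $x=(1-\tau)y$ with $\tau=\eps^2a/\langle y,u\rangle$. Then
$T^{-1}x=(p_n,a)$, where $p_n\to o$. We claim that
\begin{equation}\label{weak}
n\ph_s(x,P)\longrightarrow\sum_{|I|=d-s}k_I\,\Delta_I(a,\eta)
\end{equation}
in distribution, jointly for all $s$ and jointly with the same statement for $P^\theta$ and
$\eta^\theta$.

Apply $T^{-1}$ to the common points of the two samples and to the two groups of remaining points.
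On each bounded set, these three independent binomial processes converge in total variation to
Poisson processes in $\Omega$ of intensities $\theta$, $1-\theta$ and $1-\theta$. So we may couple the
two rescaled samples with $\eta$ and $\eta^\theta$ in such a way that, on every bounded set, they
agree with probability tending to $1$. It suffices to prove (\ref{weak}) in probability under this
coupling, as the argument for $P^\theta$ is the same.

Almost surely $\eta$ has $d$ points with $t>a$ whose projections span a simplex with $o$ in its
interior. Suppose that a functional $\langle p,q\rangle-\mu t$ is larger at $(p_n,a)$ than at each of
these points. For large $n$ this forces $\mu>0$ and $\|q\|\le R\mu$, where $R$ depends only on $\eta$
and $a$. For $\mu=1$ and $\|q\|\le R$, the points of $\{t\ge c\|p\|^2\}$ outside a suitable bounded
set $W$ give smaller values than all the $d$ points. Assume that the rescaled sample agrees with
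$\eta$ on $W$, which has probability tending to $1$. Since
$$\langle T(p,t)-y,\,u+\eps Bq\rangle=\eps^2(\langle p,q\rangle-t),$$
only the directions of $u+\eps Bq$ with $\|q\|\le R$ contribute to (\ref{inc}). The faces of $P$ with
such normals are the images $TF$ of the corresponding faces of $\eta$.

Consider one of these finitely many faces, with $\dim F=s-1$. Uniformly for $q\in F^*$ with
$\|q\|\le R$, the integrand of (\ref{inc}) is $\eps^2((-a-f(q))_++o(1))$. The map that takes
$q\in F^*$ to the unit vector in the direction of $u+\eps Bq$ has Jacobian
$(1+o(1))\eps^{d-s}J(B,L_F)$. By the first identity in (\ref{linalg}),
$$\lambda_{s-1}(TF)=(1+o(1))\,\eps^{s-1}\sigma^{-1/2}J(B,L_F)\,\lambda_{s-1}(\bar F).$$
The product of the three scaling factors is
$$\eps^{d+1}\sigma^{-1/2}J(B,L_F)^2=\frac1n\sum_{|I|=d-s}k_I\,J(\pi_I,L_F)^2 .$$
Summation over $F$ proves (\ref{weak}).

By (\ref{mom2}), $\E(n\ph_s(x,P))^4\ll\exp(-ca^{(d+1)/2})$, with constants depending on $y$. Taking
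$K$ to be a ball and using Fatou's lemma, we get the same bound for $\E\Delta_I(a,\eta)^4$. So the
$\gamma_{IJ}$ are finite. For general $K$, the fourth moment bound and (\ref{weak}) give the
convergence of the expectation in $H_n^{i,j}(y)$. The bound also allows us to pass to the limit
under the integrals in $a$ and $\theta$. Since
$\delta^{-1}\langle y,u\rangle\,d\tau=\sigma^{1/(d+1)}da$, the lemma follows.
\end{proof}

The functions $H_n^{s,s}$ are nonnegative. Hence Lemma~\ref{local}, (\ref{AH}) and Fatou's lemma give
$\liminf n^{(d+3)/(d+1)}A_n^{s,s}\ge\Gamma_{s,s}(K)$. Together with (\ref{doob}) and (\ref{error}), in
which $\eps$ is arbitrary, this proves Theorem~\ref{main}(i). The next lemma shows that this lower
bound does not degenerate.

\begin{lemma}\label{posdef}
The matrix $(\gamma_{IJ})_{I,J\subset[d-1]}$ is positive definite. Consequently, at every normal
point and for all real $t_1,\ldots,t_d$,
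\begin{equation}\label{form}
\sum_{i,j}t_it_jQ_{i,j}\approx\sum_it_i^2\sigma_{d-i}^2 ,
\end{equation}
with constants depending only on $d$.
\end{lemma}

\begin{proof}
Let $\Delta=\sum_Ic_I\Delta_I$ with real $c_I$, and let $\mathcal F_\theta$ be generated by the marked
points of $\eta$ with mark at most $\theta$. Given $\mathcal F_\theta$, the processes $\eta$ and
$\eta^\theta$ are independent and have the same law. So the matrix is symmetric, and
$$\sum_{I,J}c_Ic_J\gamma_{IJ}=\int_0^1\!\!\int_0^\infty
\E\bigl(\E(\Delta(a,\eta)\mid\mathcal F_\theta)^2\bigr)\,da\,d\theta\ge0 .$$
Suppose that this is zero. Martingale convergence as $\theta\to1$ shows that, for some $a>0$,
$\Delta(a,\eta)=0$ almost surely.

Let $X$ be a set of $d$ interior points of $\Omega$ whose projections span a simplex with $o$ in its
interior. Define $\Delta_I(a,X)$ by the same formula as for $\eta$. It is continuous in $X$. For all
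configurations $X'$ close to $X$, only those $q$ in a fixed ball contribute to it. For such $q$, the
points of $\Omega$ outside a fixed bounded set $W$ give smaller values than the points of $X'$.
Thus $\Delta(a,\eta)=\Delta(a,X')$ when $\eta\cap W=X'$. With positive probability $\eta\cap W$ has
exactly $d$ points, and they are then independent and uniform in $W\cap\Omega$. Hence
$\Delta(a,X')=0$ for almost all $X'$ near $X$, and so $\Delta(a,X)=0$.

Choose a simplex $[p_1,\ldots,p_d]\subset B^{d-1}$ with $o$ in its interior. For a diagonal matrix $B$
with entries $b_i\in(0,1]$ let $X_B=\{(Bp_j,a+1):j\in[d]\}$, and let $X$ correspond to the identity
matrix. For $X$, every $F^*$ is a cone with apex $o$, and $-a-f(o)=1$. After a generic rotation of
the simplex, all the factors $J(\pi_I,L_F)$ are positive, so $\Delta_I(a,X)>0$ for every $I$.

Passing from $X$ to $X_B$ replaces $\bar F$ by $B\bar F$ and $F^*$ by $B^{-1}F^*$. Put
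$J_F=J(B^{-1},L_F)$. The three factors in the term of $F$ in $\Delta_I$ are multiplied by
$J_F\det B$, by $(b_IJ_F)^{-2}$ and by $J_F$, respectively. Therefore
$$0=\Delta(a,X_B)=\det B\sum_Ic_I\,\Delta_I(a,X)\,b_I^{-2}.$$
The monomials $b_I^{-2}$ are linearly independent, so every $c_I$ is zero.

To get (\ref{form}), take $c_I=t_{d-|I|}k_I$, and note that $\sum_{|I|=j}k_I^2\approx\sigma_j^2$
because the curvatures are nonnegative.
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{main}}
It remains to show that the part of the boundary outside $G_\rho$ contributes little. The main step
is a deterministic inequality for $\ph''_s$.

\begin{lemma}\label{square}
Let $P$ be a polytope in the interior of $K$ with $\frac12K\subset P$. Then, with a constant
independent of $P$ and $\rho$,
$$\int_K\ph''_s(x)^2\,dx\ll\int_{K\setminus P}\I(\hat z\notin G_\rho)\,v(z)^2\,r(\hat z)^{-2(d-s)}\,dz .$$
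\end{lemma}

\begin{proof}
Let $U$ be the set of directions $u$ with $C_u\cap G_\rho=\emptyset$, and let $\xi_u$ be the function
of $C_u$. Choose a maximal family $u_1,\ldots,u_m\in U$ for which the sets $O(C_{u_i})$ are pairwise
disjoint. It is finite, because these sets have volume $\gg1$ and, as $\min g>0$, lie in a bounded
region. We write $C_i$, $\xi_i$, $g_i$ for $C_{u_i}$, $\xi_{u_i}$, $g(u_i)$. Let
$$\omega_i=\bigl\{u\in S^{d-1}:\ \tfrac13(\xi_i+1)\le\xi_u+1\le3(\xi_i+1)\text{ on }K\bigr\}.$$
By maximality the closed sets $\omega_i$ cover $U$. For $u\in\omega_i$ we have $C_u\subset C_i^5$, and
evaluation at $o$ gives $g(u)\ll g_i$. Hence, for $x\in K$,
$$\ph''_s(x)\ll\sum_ia_i\I(x\in C_i^5),\qquad a_i=g_i\,\nu_s(P,\omega_i).$$
Lemma~\ref{orth} now yields
\begin{equation}\label{sumai}
\int_K\ph''_s(x)^2\,dx\ll\sum_ia_i^2\lambda_d(C_i).
\end{equation}

Next we show that
\begin{equation}\label{ai}
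a_i\,r(y)^{d-s}\ll\lambda_d(C_i)\qquad\text{for every }y\in C_i\cap\partial K .
\end{equation}
Let $r=r(y)$, and let $e+rB^d$ be a ball in $K$ that contains $y$. For $u\in\omega_i$, the function
$\xi_u$ attains its minimum over this ball at $e+ru$. So $\xi_u(e+ru)\le\xi_u(y)\le5$, and then
$\xi_i(e+ru)\le17$. In other words, $e+r\omega_i\subset C_i^{17}$. By (\ref{dilate}), each of the sets
$C_i^5$, $r\omega_i$ and $g_iB^d$ lies in a translate of $cC_i$. The faces of $P$ with a normal in
$\omega_i$ lie in $C_i^5$. Thus (\ref{ai}) follows from (\ref{parallel}).

We also claim that the sets $M(C_i)$ have bounded overlap. Suppose that $z\in M(C_i)\cap M(C_j)$, and
let $E$ be the ellipsoid used to define $M(C_i)$. We have $\xi_j(z)\le1$, and $\xi_j\ge0$ on
$z+\frac12E$. So the linear part of $\xi_j$ is at most $2$ in absolute value on $E$. As
$C_i\subset z+(d+\frac12)E$, we get $\xi_j\le2d+2$ on $C_i$. In the same way $\xi_i\le2d+2$ on $C_j$.
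The first of these bounds gives $O(C_j)\subset cZ(C_i)$. The second gives
$\lambda_d(C_j)\ll\lambda_d(C_i)$, so $\lambda_{d+1}(O(C_j))\gg\lambda_{d+1}(Z(C_i))$ by (\ref{dual}).
The sets $O(C_j)$ are disjoint, so for each $i$ only boundedly many $j$ can occur.

If $z\in M(C_i)$, then $z\notin P$. Also $\hat z\in C_i$, because $h_P>0$, and hence
$\hat z\notin G_\rho$. By (\ref{core}) and (\ref{ai}),
$$a_i^2\lambda_d(C_i)\ll\int_{M(C_i)}v(z)^2\,r(\hat z)^{-2(d-s)}\,dz .$$
Summing over $i$, and using (\ref{sumai}) and the bounded overlap, we obtain the lemma.
\end{proof}

Assume (\ref{cond}), and let again $P=K_{n-1}$. We are going to prove that
\begin{equation}\label{tail}
\lim_{\rho\to\infty}\limsup_{n\to\infty}\ \frac{n^2}\delta\int_K\I(\hat x\notin G_\rho)\,\E\ph_s(x,P)^2\,dx=0 .
\end{equation}
We treat $\ph'_s$ and $\ph''_s$ separately.

For $\ph'_s$, fix $\rho$ and write $x=(1-\delta t)y$. By (\ref{mom1}), $\E(n\ph_s'(x))^2$ is bounded by
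a constant times $\exp(-ct^{(d+1)/2})$. It tends to zero if $y\notin G_\rho$, since $G_\rho$ is closed.
By (\ref{polar}) and dominated convergence, the contribution of $\ph'_s$ tends to zero as
$n\to\infty$.

For $\ph''_s$, the event $\frac12K\not\subset P$ is negligible by (\ref{half}). On its complement we
apply Lemma~\ref{square}. By (\ref{miss}), $n^2v(z)^2\PP(z\notin P)\ll e^{-c_0nv(z)}$ for a suitable
$c_0>0$. Therefore
\begin{equation}\label{badpart}
\frac{n^2}\delta\int_K\E\ph''_s(x)^2\,dx\ll\int_{\partial K\setminus G_\rho}r(y)^{-2(d-s)}D_n(y)\,dy+o(1),
\end{equation}
with a constant independent of $\rho$.

The functions $r^{-2(d-s)}D_n$ are uniformly integrable on $\partial K$. Indeed, if
$\alpha_s=2(d-s)+\frac{d-1}{d+1}$, then they are $\ll r^{-\alpha_s}$ by Lemma~\ref{layer}(a). Otherwise
$\alpha_s=2(d-s)\frac{d+1}d$, and H\"older's inequality and Lemma~\ref{layer}(c) give
$$\int_Yr^{-2(d-s)}D_n\,dy\ll\Bigl(\int_Yr^{-\alpha_s}dy\Bigr)^{\frac d{d+1}}$$
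for every Borel set $Y\subset\partial K$.

Let $Y_0$ be the set of normal points with $\sigma_{d-1}=0$. By Lemma~\ref{layer}(b) and uniform
integrability, the integral of $r^{-2(d-s)}D_n$ over $Y_0$ tends to zero. The measure of
$\partial K\setminus(G_\rho\cup Y_0)$ tends to zero as $\rho\to\infty$, so the integral over this set
tends to zero uniformly in $n$. In view of (\ref{badpart}), this proves (\ref{tail}).

Since $r$ is bounded and $\alpha_s$ decreases with $s$, condition (\ref{cond}), and with it
(\ref{tail}), also holds for every larger index. Let $i,j\ge s$. By the Cauchy--Schwarz inequality,
$$\lim_{\rho\to\infty}\limsup_{n\to\infty}\int_{\partial K\setminus G_\rho}H_n^{i,j}\,dy=0 .$$
By Lemma~\ref{local} and bounded convergence, $\int_{G_\rho}H_n^{i,j}dy$ tends to the finite number
$\int_{G_\rho}\sigma_{d-1}^{1/(d+1)}Q_{i,j}\,dy$. It follows that the integrals in (\ref{AH}) are bounded
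and converge to $\Gamma_{i,j}(K)$. Then (\ref{error}) shows that $n^{(d+3)/(d+1)}R_n^{i,j}\to0$, and
(\ref{doob}) gives the limit in Theorem~\ref{main}(ii).

By (\ref{form}), the limiting matrix is positive definite as soon as $\sigma_{d-1}>0$ on a set of
positive measure. If $K$ has a rolling ball, then its Gauss map is a Lipschitz map onto $S^{d-1}$,
and the area formula gives $\int_{\partial K}\sigma_{d-1}\,dy>0$. This completes the proof of
Theorem~\ref{main}.

To deduce Theorem~\ref{rolling}, we only have to rewrite $Q_{s,s}$. For $0\le l\le d-s$, let $M_l$ be
the sum of all monomials in $k_1,\ldots,k_{d-1}$ in which $l$ variables are squared, $2(d-s-l)$
variables occur to the first power, and no others occur. By symmetry, $Q_{s,s}$ is a linear
combination of the $M_l$. Let $e_j$ be the $j$th elementary symmetric polynomial, which is zero for
$j\ge d$. The product $e_le_{2(d-s)-l}$ equals $M_l$ plus a linear combination of
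$M_0,\ldots,M_{l-1}$. Inverting this triangular system, we see that $Q_{s,s}$ is a linear combination
of the products $\sigma_{d-s-j}\sigma_{d-s+j}$ with $0\le j\le\min\{s-1,d-s\}$. The coefficients depend
only on $d$, $s$ and $j$.

\section{Proof of Theorem~\ref{sharp}}
By Theorem~\ref{main}(i) and (\ref{form}), it is enough to find a body, smooth as stated, with
\begin{equation}\label{goal}
\int_{\partial K}r^{-\beta}\,dy<\infty,\qquad
\int_{\partial K}\sigma_{d-1}^{\frac1{d+1}}\sigma_{d-s}^2\,dy=\infty .
\end{equation}
We take
$$K=\{(z,t)\in\R^{d-1}\times\R:\ f(z)+(t-1)_+^3\le t\},$$
where $f\ge0$ is convex, tends to infinity with $\|z\|$, vanishes at $o$, and is $C^2$ away from $o$.
Then $\partial K$ is $C^2$ except at the origin, and $r$ is bounded away from zero outside any
neighbourhood of the origin. Near the origin $\partial K$ is the graph of $f$. The gradient of $f$ is
bounded there, so the principal curvatures are comparable to the eigenvalues of the Hessian
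$\nabla^2f$. Furthermore, if $R$ is small and
\begin{equation}\label{quad}
f(z+h)-f(z)-\langle\nabla f(z),h\rangle\ll\|h\|^2/R\qquad\text{for }\|h\|\le cR,
\end{equation}
then $r\gg R$ at the point $(z,f(z))$. Below, $z\ne o$ is close to $o$.

Suppose first that $2(d-s)\ge d-1$. Then $\alpha_s=2(d-s)+\frac{d-1}{d+1}>d-1$. Let $f(z)=\|z\|^p$ with
$p=2-(d-1)/\alpha_s\in(1,2)$. The concavity of $t^{p/2}$ gives (\ref{quad}) with $R=\|z\|^{2-p}$. As
$(2-p)\beta<d-1$, the first integral in (\ref{goal}) is finite. All principal curvatures are
$\approx\|z\|^{p-2}$. So the second integrand is $\approx\|z\|^{(p-2)\alpha_s}=\|z\|^{-(d-1)}$, which is
not integrable.

Suppose now that $l=2(d-s)\le d-2$. Then $\alpha_s=l+l/d$, and we may assume that $\beta>l$. Let
$m=d-1-l\ge1$, and choose $\mu$ with $\beta<l+m/\mu<\alpha_s$. Then $\mu l>dm$. In particular $\mu>1$,
and we can choose $p\in(1,2)$ with $\mu l\ge(d-1+p)m$. For $z=(z',z'')\in\R^l\times\R^m$ put
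$$w(z)=\bigl(\|z'\|^2+\|z''\|^{2\mu}\bigr)^{1/2},\qquad f(z)=\|z\|^p+w(z).$$
The function $w$ is convex, and $w^2$ is $C^2$. As quadratic forms,
$0\le\nabla^2w\le\nabla^2(w^2)/(2w)$. Since $w(z)\le\|z\|$, it follows that $\|\nabla^2f\|\ll1/w$. As $w$
is Lipschitz near $o$, (\ref{quad}) holds with $R=w(z)$. Integrating first in $z'$, we obtain
$$\int_{\|z\|\le1}w^{-\beta}dz\ll\int_{\|z''\|\le1}\|z''\|^{-\mu(\beta-l)}dz''<\infty,$$
because $\mu(\beta-l)<m$. So the first integral in (\ref{goal}) is finite.

For the second, write $t=\|z''\|$ and consider the region $\|z'\|\le t^\mu$. There the form
$\nabla^2f$ is $\gg t^{p-2}$ on all unit vectors, and $\gg t^{-\mu}$ on the unit vectors of $\R^l$. Thus
$l$ principal curvatures are $\gg t^{-\mu}$, and the other $m$ are $\gg t^{p-2}$. Hence
$\sigma_{d-s}^2\gg t^{-\mu l}$ and $\sigma_{d-1}\gg t^{-\mu l-(2-p)m}$. For fixed $z''$, the section of
the region has volume $\approx t^{\mu l}$. The second integral in (\ref{goal}) is therefore at least
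a constant times
$$\int_0^{c}t^{\,m-1-\frac{\mu l+(2-p)m}{d+1}}\,dt .$$
This diverges, since $\mu l+(2-p)m\ge(d+1)m$.

\section{Proof of Theorem~\ref{strong}}
Let $E_n=\E V_s(K_n)$. With $P=K_{n-1}$ we have
$$n^{\frac{d+3}{d+1}}(E_n-E_{n-1})=\frac n\delta\int_K\E\ph_s(x,P)\,dx .$$
By (\ref{weak}) and (\ref{mom2}), the part of the right-hand side with $\hat x\in G_\rho$ tends to
$$\int_{G_\rho}\sigma_{d-1}^{\frac1{d+1}}\sum_{|I|=d-s}k_I\int_0^\infty\E\Delta_I(a,\eta)\,da\,dy
=c'_{d,s}\int_{G_\rho}\sigma_{d-1}^{\frac1{d+1}}\sigma_{d-s}\,dy .$$
Here we used that the law of $\Delta_I(a,\eta)$ depends on $I$ only through $|I|$. The function
$\ph_s(\cdot,P)$ vanishes on $P$, and $\E\lambda_d(K\setminus P)\ll\delta$ by (\ref{miss}), (\ref{half})
and Lemma~\ref{layer}(c). So the Cauchy--Schwarz inequality and (\ref{tail}) show that the upper
limit of the remaining part tends to zero as $\rho\to\infty$. Hence
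\begin{equation}\label{diff}
\lim_{n\to\infty}n^{\frac{d+3}{d+1}}(E_n-E_{n-1})
=c'_{d,s}\int_{\partial K}\sigma_{d-1}^{\frac1{d+1}}\sigma_{d-s}\,dy<\infty .
\end{equation}
Since $E_n\to V_s(K)$, summation gives (\ref{mean}), with $c_{d,s}=\frac{d+1}2c'_{d,s}$.

The rest is the subsequence argument of \cite{Rei03,BFV}. By Theorem~\ref{main}(ii), the variance
of $Y_n=n^{2/(d+1)}(V_s(K)-V_s(K_n))$ is $\ll n^{-(d-1)/(d+1)}$. This is summable along $n_j=j^4$. By
Chebyshev's inequality and the Borel--Cantelli lemma, $Y_{n_j}-\E Y_{n_j}\to0$ almost surely. For
$n_j\le n\le n_{j+1}$, the monotonicity of $V_s(K_n)$ gives
$$(n_j/n_{j+1})^{\frac2{d+1}}\,Y_{n_{j+1}}\le Y_n\le(n_{j+1}/n_j)^{\frac2{d+1}}\,Y_{n_j}.$$
As $n_{j+1}/n_j\to1$, Theorem~\ref{strong} follows.

Finally, we check that Theorem~\ref{main}(ii) holds for the Poisson polytope $K_N$, where $N$ is
independent of the points and has the Poisson distribution with mean $n$. For each $\eps>0$, the
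probability that $|N-n|>\eps n$ is exponentially small. So the expected conditional covariance of
$V_i(K_N)$ and $V_j(K_N)$, given $N$, is $(\Gamma_{i,j}(K)+o(1))n^{-(d+3)/(d+1)}$. By (\ref{diff}),
applied to the indices $i$ and $j$, both conditional means have variance
$\ll n\cdot n^{-2(d+3)/(d+1)}$. Their covariance is therefore of smaller order, and the limit is the
same as for $K_n$.

\end{document}
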